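# NJS: Nested Jump Search and a sharp threshold for subexponential global optimization of rugged funnels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The paper determines how rugged an energy funnel in $\mathbb R^n$ can be before its minimization requires exponentially many evaluations. We consider energies without plateaus whose sublevel sets each fill at least an $e^{-\ell}$ fraction of some convex body with aspect ratio at most $\rho$. The bodies are unknown, and the barriers between local minima may be arbitrarily high. For $\ell\ge5$, $\rho\ge2$ and $2^{-n}\le\epsilon\le1/8$, we prove that the best $\epsilon^n$ fraction of the search region can always be reached with $e^{o(n)}$ evaluations if and only if $\ell\min\{\rho,e^\ell\}=o(\sqrt n)$. When the bodies are ellipsoids, as with a quadratic underestimator, the condition becomes $\sqrt\ell\min\{\rho,e^\ell\}=o(\sqrt n)$. One simple random search attains both thresholds. Its analysis uses the recently proved Kannan–Lovász–Simonovits conjecture.**

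*Index Terms*— **Global optimization, convex underestimation, energy funnels, Levinthal paradox, oracle complexity.**

## I. Introduction

A protein has exponentially many conformations, yet it finds the native one quickly. The accepted answer to this paradox of Levinthal [2] is that the energy landscape is a *funnel*: a broad convex trend covered with local minima and high barriers (see Tsai et al. [3]). The Convex Global Underestimator method of Phillips et al. [4] and the Semi-Definite programming-based Underestimation (SDU) method of Paschalidis et al. [1] turn this picture into algorithms. Their premise is that an energy with a good convex underestimator can be minimized without exponential search.

How good must the underestimator be? The convergence theorem in [1] assumes that many local minima lie exactly on one quadratic. Its sample size depends on the volumes of their basins, which may be exponentially small. It therefore leaves the question open.

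We answer it in the worst case. We measure an underestimator by its *entropy gap* $\ell$, the logarithm of the factor by which it overstates the volume of conformations below a given energy. We also allow a bound $\rho$ on the aspect ratio of the funnel. Table I shows when subexponential search is possible at the two extremes of $\rho$, and Theorem II.1 covers the range between them.

| Underestimator | $\rho\ge2$ bounded | $\rho$ unrestricted |
|---|---|---|
| General convex | $\ell=o(\sqrt n)$ | $e^\ell=o(\sqrt n/\log n)$ |
| Convex quadratic | $\ell=o(n)$ | $e^\ell=o(\sqrt{n/\log n})$ |

TABLE I. Necessary and sufficient conditions for search with $e^{o(n)}$ evaluations, under the hypotheses of Theorem II.1.

The closest earlier guarantees restrict the barriers in some way. Pure adaptive search (Zabinsky and Smith [5]) needs few iterations if sublevel sets can be sampled, and Reaume et al. [6] implemented it for convex programs. Belloni et al. [7] allow a small uniform perturbation of a convex function, while Lee and Valiant [8] treat star-convex functions. Nonconvex sets can be sampled from a warm start if they are star-shaped with a large core [9], or if they satisfy isoperimetric and volume growth conditions (Vempala and Wibisono [10]). Smoothness alone leaves the problem exponentially hard (see He and Zhang [11]). In our setting a sublevel set may have any number of components, separated by arbitrarily high barriers, so a search must jump between them.

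Our algorithm is a form of nested sampling [12] with covariance-adapted proposals [13]. The main new step is Theorem IV.4, which shows that Gaussian jumps connect *any* two sufficiently large subsets of a convex body at a subexponential cost. The passage from there to mixing follows the $s$-conductance idea of Lovász and Simonovits [14]. The lower bounds hide the optimum in a random direction, a standard device (see, e.g., Singer and Vondrák [15]).

Sec. II defines the model and states the main result. Sec. III describes the method. Sec. IV proves the geometric estimates, and Sec. V uses them to establish convergence. Lower bounds are in Sec. VI and conclusions in Sec. VII.

**Notational Conventions:** Vectors and matrices are boldface, and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm, $|\mathscr A|$ for volume, and $\mathbf G$ for a standard Gaussian vector. Sums of sets are Minkowski sums. A random vector is *isotropic* if it has mean zero and covariance $\mathbf I$, and a convex body is isotropic if its uniform distribution is. The letters $c,C$ denote positive absolute constants whose values may change between occurrences. Logarithms are natural, and $n$ is larger than an absolute constant.

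## II. Preliminaries and Background

### A. Funnels and their entropy gap

Let $\mathscr B\subset\mathbb R^n$ be a compact search region of positive volume, in which we can test membership and sample uniformly. Let $f:\mathscr B\to\mathbb R$ be measurable. Put $\mathscr F_t=\{\mathbf x\in\mathscr B\mid f(\mathbf x)\le t\}$, so that $\mathscr F_\infty=\mathscr B$.

The *aspect ratio* of a convex body is the square root of the condition number of its covariance matrix. Fix $\ell\ge1$ and $\rho\in[1,\infty]$.

**Assumption A**
*(i) Every set $\{f=t\}$ has volume zero. (ii) For every $t\le\infty$ with $|\mathscr F_t|>0$ there is a convex body $\mathscr K_t\supseteq\mathscr F_t$, of aspect ratio at most $\rho$, such that $|\mathscr K_t|\le e^\ell|\mathscr F_t|$.*

We call such an $f$ a *funnel*, and a *quadratic funnel* if the bodies can be chosen to be ellipsoids. An algorithm is given $\ell$, $\rho$ and evaluations of $f$, but not the bodies.

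If $U\le f$ is a convex underestimator, the natural choice is $\mathscr K_t=\{U\le t\}$, possibly intersected with a convex $\mathscr B$. For example, $f$ may equal $U$ on conformations free of steric overlaps and be arbitrarily larger elsewhere. The volume condition then holds if an $e^{-\ell}$ fraction of each $\mathscr K_t$ consists of overlap-free points of $\mathscr B$.

We say that $\mathbf x\in\mathscr B$ is an *$\epsilon$-solution* if
$$|\{f<f(\mathbf x)\}|\le\epsilon^n|\mathscr B|.$$
When $\mathscr B$ is convex and $f$ is $\Lambda$-Lipschitz, this implies $f(\mathbf x)\le\min f+\epsilon\Lambda\,\mathrm{diam}(\mathscr B)$, as one sees by shrinking $\mathscr B$ toward a minimizer.

### B. The threshold

Set $q=1$ for general funnels and $q=1/2$ for quadratic funnels. Define
$$\rho_*=\min\{\rho,e^\ell\},\qquad D=\rho_*\ell^{\,q},\qquad L=\ell+\log n,\qquad \delta=\rho_*L^q/\sqrt n. \tag{1}$$

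**Theorem II.1** *Let $\ell\ge5$, $\rho\in[2,\infty]$ and $\epsilon\in[2^{-n},1/8]$ depend on $n$. For either class of funnels, the following are equivalent:*

*(i) some randomized algorithm finds an $\epsilon$-solution of every funnel in the class, with probability at least $0.9$, using $e^{o(n)}$ evaluations;*

*(ii) $D=o(\sqrt n)$.*

The proof is completed in Sec. VI-A.

### C. Facts from convex geometry

We use the following results. Here $\mathbf X$ is an isotropic log-concave vector and $\mathscr K$ is an isotropic convex body.

**(F1)** The Kannan–Lovász–Simonovits (KLS) conjecture, proved in 2026 (see Bizeul et al. [16]), states that $\mathrm{Var}\,\varphi(\mathbf X)\le C\,\mathbf E\|\nabla\varphi(\mathbf X)\|^2$. It implies, for 1-Lipschitz $\varphi$,
$$\mathbf P\big[|\varphi(\mathbf X)-\mathbf E\varphi(\mathbf X)|\ge y\big]\le Ce^{-cy}. \tag{2}$$
If $\mathbf X$ is uniform in a ball, the right hand side improves to $Ce^{-cy^2}$. See [17] for both tail bounds.

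**(F2)** Let $\mathrm{Ent}$ denote differential entropy and let $\tilde{\mathbf X}$ be an independent copy of $\mathbf X$. The entropy jump inequality of Ball and Nguyen [18], with the spectral gap in (F1), gives
$$\mathrm{Ent}\big((\mathbf X+\tilde{\mathbf X})/\sqrt2\big)-\mathrm{Ent}(\mathbf X)\ge c\,\big(\mathrm{Ent}(\mathbf G)-\mathrm{Ent}(\mathbf X)\big).$$

**(F3)** The gauge $\|\mathbf x\|_{\mathscr K}=\inf\{s>0\mid \mathbf x\in s\mathscr K\}$ satisfies $\mathbf E\|\mathbf G\|_{\mathscr K}\le C\log n$ (Bizeul and Klartag [19]; see [20] for the optimal bound).

**(F4)** $\mathscr K$ lies in the ball of radius $n+1$ about the origin, and its one-dimensional marginals have density at most one [21].

## III. NJS: Nested Jump Search Method

NJS maintains a population of particles that are nearly uniform in a sublevel set. At each stage it uses up a few of them to choose a lower level and a shape for its jumps. It then moves the others down to the new level.

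### A. Jumps

Given a sublevel set $\mathscr F$ and a covariance matrix $\boldsymbol\Sigma$, a *step* from $\mathbf x\in\mathscr F$ is defined as follows. With probability $1/2$, stay at $\mathbf x$. Otherwise choose uniformly one of the covariance matrices
$$4^{-j}\boldsymbol\Sigma,\qquad 4^{-j}(\mathrm{tr}\,\boldsymbol\Sigma)\mathbf I,\qquad j=-2n,\dots,2n. \tag{3}$$
Draw a centered Gaussian vector $\boldsymbol\xi$ with that covariance, and move to $\mathbf x+\boldsymbol\xi$ if this point is in $\mathscr F$.

The proposal is symmetric, so the transition operator $P$ is reversible for the uniform distribution on $\mathscr F$. Because the chain stays put half of the time, the spectrum of $P$ lies in $[0,1]$.

### B. Descent

Let $\mathscr F^-\subset\mathscr F$ be a lower sublevel set. A *descent* repeats the following at most $k$ times: stop if the particle is in $\mathscr F^-$, and otherwise take $T$ steps in $\mathscr F$. A particle that does not stop is declared *lost*.

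### C. The NJS Algorithm

Suppose $\delta\le1$. With $a\in(0,1/8]$ the absolute constant of Proposition IV.3, put
$$\Gamma=n\min\{\delta^{a/2},\ \delta^{2/3}\log^2n\}. \tag{4}$$
Note that $L\le n\delta^2\le\Gamma$. The parameters are
$$m=\lceil4n\log(1/\epsilon)\rceil,\qquad N=\lceil e^{10L}\rceil,\qquad k=\lceil80L\rceil,\qquad T=\lceil e^{C_0\Gamma}\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The algorithm is given in Fig. 1.

> 1) **Initialization:** Draw $mN+1$ independent uniform particles in $\mathscr B$. Form groups $0,\dots,m-1$ of size $N$, leaving one particle over. Set $t_0=\infty$ and $i=0$.
> 2) **Estimation:** If group $i$ contains a lost particle, report failure. Otherwise let $\boldsymbol\Sigma_i$ be its sample covariance and $t_{i+1}$ its median energy. Discard the group.
> 3) **Descent:** Independently for each remaining particle that is not lost, run a descent from $\mathscr F_{t_i}$ to $\mathscr F_{t_{i+1}}$ using $\boldsymbol\Sigma_i$.
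> 4) **Termination:** Set $i:=i+1$. If $i<m$, go to Step 2. Otherwise output the remaining particle.

Fig. 1. The NJS algorithm.

NJS only compares energies, and it uses polynomially many arithmetic operations per step. Unlike SDU, it never constructs an underestimator. The existence of one is enough.

## IV. Crossing barriers inside a convex body

Throughout this section $\mathscr K$ is isotropic. A short jump rarely crosses a barrier, while a long one rarely stays in $\mathscr K$. We first bound the cost of staying, and then combine it with the cost of crossing.

### A. The cost of staying

**Lemma IV.1** *There is an absolute constant $b>0$ such that $\mathbf P[\mathbf G\in\sqrt s\,\mathscr K]\ge\exp(-Cns^{-b})$ for all $s\ge1$.*

*Proof:* Let $\mathbf Y_j$ be the sum of $2^j$ independent uniform points of $\mathscr K$, divided by $2^{j/2}$. It is isotropic, log-concave, and supported in $2^{j/2}\mathscr K$. Its relative entropy with respect to $\mathbf G$ is $d_j=\mathrm{Ent}(\mathbf G)-\mathrm{Ent}(\mathbf Y_j)$.

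By (F2), $d_j-d_{j+1}\ge cd_j$. The support of $\mathbf Y_1$ gives $\mathrm{Ent}(\mathbf Y_1)\le\log|\sqrt2\mathscr K|$, so $d_0-d_1\le\frac n2\log2$. Hence $d_0\le Cn$ and $d_j\le Cn(1-c)^j$.

A distribution supported in a set $\mathscr A$ has relative entropy at least $-\log\mathbf P[\mathbf G\in\mathscr A]$. This proves the claim for $s=2^j$. Other values follow by monotonicity, since $\mathbf 0\in\mathscr K$. ■

The next lemma adapts the argument of Rogers and Shephard [22].

**Lemma IV.2** *For $0<u\le1/2$ we have $|\mathscr K+u^2(\mathscr K-\mathscr K)|\le e^{4un}|\mathscr K|$.*

*Proof:* Let $\mathscr A=(1-u+u^2)\mathscr K-u^2\mathscr K$. Every $\mathbf x\in\mathscr A$ has the form $(1-u)^2\mathbf y+u\mathbf y-u^2\mathbf z$ with $\mathbf y,\mathbf z\in\mathscr K$. By convexity, the set
$$(1-u)\big[(1-u)\mathbf y+u\mathscr K\big]+u\mathbf y$$
is contained in both $\mathscr K$ and $\mathbf x+u\mathscr K$. Therefore
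$$u^n|\mathscr K|^2=\int|\mathscr K\cap(\mathbf x+u\mathscr K)|\,d\mathbf x\ge|\mathscr A|\,u^n(1-u)^n|\mathscr K|.$$
Since $\mathbf 0\in\mathscr K$, the set $\mathscr A$ contains $(1-u)[\mathscr K+u^2(\mathscr K-\mathscr K)]$. The volume in the statement is thus at most $(1-u)^{-2n}|\mathscr K|$. ■

**Proposition IV.3** *There is an absolute constant $a\in(0,1/8]$ with the following property. Let $0<\sigma\le2^{-8}$, and let $\mathbf S\succ0$ satisfy*
$$\mathrm{tr}\,\mathbf S\le\sigma^2n,\qquad \mathbf S\preceq(\sigma\log n)^2\mathbf I. \tag{5}$$
*Put $W=1+Cn\min\{\sigma^a,\sigma\log^2n\}$. Then some convex body $\mathscr Z$ satisfies*
$$\mathbf P[\mathbf S^{1/2}\mathbf G\in\mathscr Z]\ge e^{-W},\qquad|\mathscr K+\mathscr Z|\le e^W|\mathscr K|.$$

*Proof:* We give one construction for each term of the minimum.

For the second term, Jensen's inequality and (F3) give $\mathbf E\|\mathbf S^{1/2}\mathbf G\|_{\mathscr K}\le C\sigma\log^2n$. Take $\mathscr Z=(2C\sigma\log^2n)\mathscr K$. Its probability is at least $1/2$ by Markov's inequality, and $|\mathscr K+\mathscr Z|=(1+2C\sigma\log^2n)^n|\mathscr K|$.

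For the first term, take $\mathscr Z=\sigma^{1/4}(\mathscr K-\mathscr K)$. Lemma IV.2 gives $|\mathscr K+\mathscr Z|\le\exp(4\sigma^{1/8}n)|\mathscr K|$. Obtain $\bar{\mathbf S}$ from $\mathbf S$ by replacing every eigenvalue above $\sigma$ by $\sigma$. Then
$$\det\mathbf S/\det\bar{\mathbf S}\le\exp(\mathrm{tr}\,\mathbf S/\sigma)\le e^{\sigma n}.$$
Hence the density of $\mathbf S^{1/2}\mathbf G$ is everywhere at least $e^{-\sigma n/2}$ times that of $\bar{\mathbf S}^{1/2}\mathbf G$.

By Anderson's inequality [23], increasing the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set. Since $\mathscr Z\supseteq\sigma^{1/4}\mathscr K$, Lemma IV.1 yields
$$\mathbf P[\bar{\mathbf S}^{1/2}\mathbf G\in\mathscr Z]\ge\mathbf P[\sqrt\sigma\,\mathbf G\in\mathscr Z]\ge\exp(-Cn\sigma^{b/2}).$$
We may take $a=\min\{1/8,b/2\}$. ■

The first term has no logarithmic factor, which is what makes the threshold in Theorem II.1 exact.

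### B. The cost of crossing

**Theorem IV.4** *In the setting of Proposition IV.3, suppose also that $\mathbf S\succeq\tau^2\mathbf I$. Let $\boldsymbol\xi$ be centered Gaussian with covariance $2\mathbf S$. If measurable sets $\mathscr A,\mathscr C\subseteq\mathscr K$ each have volume at least $p|\mathscr K|$, where $0<p\le1/2$, then*
$$\frac1{|\mathscr K|}\int_{\mathscr A}\mathbf P[\mathbf x+\boldsymbol\xi\in\mathscr C]\,d\mathbf x\ \ge\ \frac{p^3}8\exp\Big(-6W-\frac{R^2}{2\tau^2}\Big),$$
*where $R=C\log(1/p)$. If $\mathscr K$ is a ball, one may take $R=C\sqrt{\log(1/p)}$.*

*Proof:* Put $w(\mathbf x)=\mathbf P[\mathbf x+\boldsymbol\xi\in\mathscr C]$ and $\beta=\frac p2e^{-3W}$. We first show that $w\ge\beta$ on much of $\mathscr C$.

Let $\mathscr E=\{\mathbf x\in\mathscr C\mid w(\mathbf x)<\beta\}$, and let $\gamma$ be the density of $\mathbf S^{1/2}\mathbf G$. The density of $\boldsymbol\xi$ is $\gamma*\gamma$. The function $1_{\mathscr E}*\gamma$ has integral at least $e^{-W}|\mathscr E|$ over $\mathscr K+\mathscr Z$. By the Cauchy–Schwarz inequality,
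$$\beta|\mathscr E|\ge\int_{\mathscr E}w\ge\int(1_{\mathscr E}*\gamma)^2\ge\frac{e^{-2W}|\mathscr E|^2}{|\mathscr K+\mathscr Z|}\ge e^{-3W}\frac{|\mathscr E|^2}{|\mathscr K|}.$$
Thus $|\mathscr E|\le\frac p2|\mathscr K|$, and $\mathscr C_0=\mathscr C\setminus\mathscr E$ has volume at least $\frac p2|\mathscr K|$.

Next apply (2), or its version for the ball, to the distance from $\mathscr C_0$. This function vanishes with probability at least $p/2$, so its mean is at most $R/2$ when the constant in $R$ is large. A second application shows that it is at least $R$ with probability at most $p/2$. Hence a subset of $\mathscr A$ of volume at least $\frac p2|\mathscr K|$ lies at distance less than $R$ from $\mathscr C_0$.

For such an $\mathbf x$, choose $\mathbf x_0\in\mathscr C_0$ within distance $R$. The likelihood ratio of $\mathbf x_0+\boldsymbol\xi$ with respect to $\mathbf x+\boldsymbol\xi$ has second moment $\exp((\mathbf x-\mathbf x_0)'(2\mathbf S)^{-1}(\mathbf x-\mathbf x_0))$. Cauchy–Schwarz therefore gives
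$$\beta^2\le w(\mathbf x_0)^2\le w(\mathbf x)\,e^{R^2/(2\tau^2)}.$$
Integrating over these $\mathbf x$ proves the theorem. ■

## V. On NJS's Convergence

Throughout this section Assumption A holds and $\delta\le1$. In particular, $\rho_*\le\sqrt n$ and $\ell\le n$.

Fix a sublevel set $\mathscr F$ of positive volume, with enclosing body $\mathscr K$. Let $\pi$ be the uniform distribution on $\mathscr F$ and $\boldsymbol\Sigma_\pi$ its covariance. We call $\boldsymbol\Sigma$ *accurate* if $\frac12\boldsymbol\Sigma_\pi\preceq\boldsymbol\Sigma\preceq2\boldsymbol\Sigma_\pi$.

By *isotropic coordinates* we mean affine coordinates in which $\mathscr K$ is isotropic. In these coordinates the marginals of $\pi$ have density at most $e^\ell$, by (F4). Consequently
$$\boldsymbol\Sigma_\pi\succeq\tfrac1{12}e^{-2\ell}\mathbf I. \tag{6}$$

**Lemma V.1** *Let $\boldsymbol\Sigma$ be accurate and $1/n\le\sigma\le2^{-8}$. In isotropic coordinates, one of the covariances (3) has the form $2\mathbf S$, where $\mathbf S$ satisfies (5) and $\mathbf S\succeq(c\sigma/\rho_*)^2\mathbf I$.*

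*Proof:* Suppose first that $\rho_*=e^\ell$, so that $\ell\le\log n$. Under $\pi$, the tail bound (2) holds with an extra factor $e^\ell$. Applying it to linear functions and to the norm gives, in isotropic coordinates,
$$\boldsymbol\Sigma_\pi\preceq C\ell^2\mathbf I,\qquad\mathrm{tr}\,\boldsymbol\Sigma_\pi\le C(n+\ell^2)\le Cn.$$
In view of (6), the matrix $4^{-j}\boldsymbol\Sigma$ works when $2^{-j}\in[c\sigma,2c\sigma]$ and $c$ is small.

Suppose next that $\rho_*=\rho$. Let $\lambda$ be the smallest eigenvalue of the covariance of $\mathscr K$ in the original coordinates. By (6) and (F4),
$$e^{-2\ell}\lambda/24\le\mathrm{tr}\,\boldsymbol\Sigma\le2(n+1)^2\rho^2\lambda.$$
Since $\ell\le n$ and $\rho\le\sqrt n$, some $j\in[-2n,2n]$ has $4^{-j}\mathrm{tr}\,\boldsymbol\Sigma\in[\sigma^2\lambda/2,\,2\sigma^2\lambda]$. For this spherical jump, the eigenvalues of $\mathbf S$ in isotropic coordinates lie in $[\sigma^2/(4\rho^2),\sigma^2]$. ■

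The chain can still be trapped in tiny isolated components. We therefore prove mixing only for bounded initial densities. Put $\eta=e^{-20L}$.

**Proposition V.2** *If $\boldsymbol\Sigma$ is accurate, then every measurable $h:\mathscr F\to[0,1]$ satisfies $\|P^Th-\int h\,d\pi\|_{L^1(\pi)}\le\eta$.*

*Proof:* Put $s=\eta^2/2$ and $\Phi(\mathscr A)=\int_{\mathscr A}P(\mathbf x,\mathscr F\setminus\mathscr A)\,d\pi$. Suppose $s\le\pi(\mathscr A)\le1-s$. Apply Theorem IV.4 to $\mathscr A$ and $\mathscr F\setminus\mathscr A$, with $p=se^{-\ell}$ and the jump supplied by Lemma V.1.

That jump is proposed with probability at least $c/n$. Also $\log(1/p)\le CL$ and $R\le CL^q$. By (1),
$$-\log\Phi(\mathscr A)\le C\big(L+n\min\{\sigma^a,\sigma\log^2n\}+n\delta^2/\sigma^2\big).$$
Both $\sigma=2^{-8}\delta^{1/2}$ and $\sigma=2^{-8}\delta^{2/3}$ are admissible, since $\delta\ge n^{-1/2}$. The better of the two gives $\Phi(\mathscr A)\ge\psi$, where $\psi=e^{-C\Gamma}$.

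Now let $u=P^Th$ and $\mathscr A_y=\{u>y\}$. Let $(\mathbf X_0,\mathbf X_1)$ be a stationary step of the chain. Since $0\le u\le1$,
$$\mathrm{Var}_\pi u\le\int_0^1\pi(\mathscr A_y)\big(1-\pi(\mathscr A_y)\big)dy\le s+\frac1\psi\int_0^1\Phi(\mathscr A_y)\,dy=s+\frac{\mathbf E|u(\mathbf X_0)-u(\mathbf X_1)|}{2\psi}.$$
The spectrum of $P$ lies in $[0,1]$, so
$$\tfrac12\mathbf E\big(u(\mathbf X_0)-u(\mathbf X_1)\big)^2=\langle h,(1-P)P^{2T}h\rangle_\pi\le1/T.$$
It follows that $\mathrm{Var}_\pi u\le s+1/(\psi\sqrt T)$. For large $C_0$ we have $T\ge(\psi s)^{-2}$, and the variance is at most $\eta^2$. ■

**Lemma V.3** *Suppose $\boldsymbol\Sigma$ is accurate and $\pi(\mathscr F^-)\ge1/4$. The outcome of a descent started from $\pi$, with "lost" counted as an outcome, is within total variation distance $(k+5)\eta$ of the uniform distribution on $\mathscr F^-$.*

*Proof:* Let $h_j$ be the sub-probability density, relative to $\pi$, of a particle that has taken $j$ blocks of $T$ steps. Then $h_0=1$ and $h_{j+1}=P^T(h_j1_{\mathscr F\setminus\mathscr F^-})$, so $0\le h_j\le1$.

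By Proposition V.2, $h_j$ is within $\eta$ in $L^1(\pi)$ of its mean $\mu_j$. Hence $\mu_{j+1}\le\frac34\mu_j+\eta$, and the probability of being lost is $\mu_k\le(3/4)^k+4\eta\le5\eta$. The stopped particle has density $\sum_{j<k}h_j1_{\mathscr F^-}$, which is within $k\eta$ in $L^1(\pi)$ of a multiple of $1_{\mathscr F^-}$. These two estimates give the claim. ■

**Theorem V.4** *Let Assumption A hold, with $\delta\le1$ and $2^{-n}\le\epsilon\le1/8$. With probability at least $0.9$, NJS returns an $\epsilon$-solution. It uses at most*
$$\exp\big(Cn\min\{\delta^{c},\ \delta^{2/3}\log^2n\}\big)$$
*evaluations of $f$.*

*Proof:* Call stage $i$ *successful* if group $i$ contains no lost particle, $\boldsymbol\Sigma_i$ is accurate, and $|\mathscr F_{t_{i+1}}|/|\mathscr F_{t_i}|\in[1/4,3/4]$.

Suppose first that group $i$ consists of independent, exactly uniform points of $\mathscr F_{t_i}$. By (F4), the mean squared Frobenius error of its sample covariance in isotropic coordinates is at most $Cn^4/N$. By (6), $\boldsymbol\Sigma_i$ is inaccurate with probability at most $Cn^4e^{4\ell}/N$. By Assumption A(i) and Chebyshev's inequality, the volume condition fails with probability at most $C/N$. The stage is thus unsuccessful with probability at most $Cn^{-6}$.

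For the actual algorithm, condition on the histories of groups $0,\dots,i-1$, and suppose that their stages were successful. These histories determine all levels and covariances used so far. The remaining particles have not influenced them, so they are conditionally independent.

A Markov transition cannot increase total variation distance. By Lemma V.3 and induction, each remaining particle is within distance $i(k+5)\eta$ of uniform on $\mathscr F_{t_i}$. The probability that some stage is unsuccessful, or that the last particle is lost, is therefore at most
$$Cmn^{-6}+(mN+1)\,m(k+5)\eta.$$
Since $m\le4n^2$, this is below $0.1$.

Otherwise the output lies in $\mathscr F_{t_m}$, whose volume is at most $(3/4)^m|\mathscr B|\le\epsilon^n|\mathscr B|$. The number of evaluations is at most $(mN+1)(mkT+1)\le e^{C\Gamma}$. ■

## VI. Limitations of convex underestimation

We now construct funnels that no algorithm can search quickly. Each has a single convex underestimator whose sublevel sets serve as the bodies $\mathscr K_t$.

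### A. The threshold is necessary

**Theorem VI.1** *Let $\ell\ge5$, $\rho\ge2$ and $\epsilon\le1/8$, and let $\mathscr B$ be the unit ball. For either class of funnels, any randomized algorithm that finds an $\epsilon$-solution with probability at least $1/2$ on every instance needs at least*
$$\tfrac12\exp\big(c\min\{n,D^2\}\big)-1$$
*evaluations. This holds even if $f$ is $O(n)$-Lipschitz and is the minimum of two convex functions.*

*Proof:* Put
$$r=\min\{\rho/\sqrt2,\ e^{\ell-5},\ \sqrt n\},\qquad\theta=\min\Big\{\frac12,\ \frac{r\ell^q}{4\sqrt n}\Big\}.$$
Then $r\ge1$ and $n\theta^2\ge c\min\{n,D^2\}$. For a unit vector $\mathbf v$, write $\mathbf x=x_v\mathbf v+\mathbf x_\perp$ with $\mathbf x_\perp\perp\mathbf v$. With $\kappa=1/(r\sqrt n)$, define the norm
$$\nu(\mathbf x)=\begin{cases}\|\mathbf x_\perp\|+\kappa|x_v|,&q=1,\\[2pt](\|\mathbf x_\perp\|^2+x_v^2/r^2)^{1/2},&q=1/2.\end{cases}$$
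In both cases $\nu(\mathbf x)\le(1+1/n)\|\mathbf x\|$.

Let $\mathscr Q=\{\nu\le1\}$ and $\mathscr Q_0=\mathscr Q\cap\{\theta\le x_v\le1\}$. We claim that $\mathscr Q$ has aspect ratio at most $\rho$ and that
$$\tfrac12|\mathscr B|\le|\mathscr Q|\le r|\mathscr B|,\qquad|\mathscr Q_0|/|\mathscr Q|\ge\max\{e^{-\ell},e^{-n/2}/10\}. \tag{7}$$
We use the fact that the ratio of the volumes of the unit balls in dimensions $n-1$ and $n$ is asymptotic to $\sqrt{n/2\pi}$.

For $q=1$, the body $\mathscr Q$ is a double cone of volume $(\sqrt{2/\pi}+o(1))r|\mathscr B|$. For a uniform point of $\mathscr Q$, the variable $\kappa|x_v|$ has density $n(1-y)^{n-1}$ on $[0,1]$. The axial and transverse variances are thus $2\kappa^{-2}/((n+1)(n+2))$ and $n/((n+1)(n+2))$, so the aspect ratio is $\sqrt2\,r$. Since $n\kappa\ge1$,
$$\frac{|\mathscr Q_0|}{|\mathscr Q|}=\frac{(1-\kappa\theta)^n-(1-\kappa)^n}2\ge\frac16e^{-2n\kappa\theta},$$
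and $2n\kappa\theta\le\min\{\ell/2,\sqrt n\}$.

For $q=1/2$, the body $\mathscr Q$ is an ellipsoid with volume $r|\mathscr B|$ and aspect ratio $r$. The variable $x_v/r$ has density at least $\frac{\sqrt n}3e^{-ny^2}$ wherever $y^2\le1/2$. Integrating from $\theta/r$ to $\theta/r+1/(2\sqrt n)$ gives
$$|\mathscr Q_0|/|\mathscr Q|\ge\tfrac1{10}e^{-2n\theta^2/r^2},$$
and $2n\theta^2/r^2\le\min\{\ell/8,n/2\}$. This proves the claim.

Now let $\mathscr H=\{x_v\ge\theta\|\mathbf x_\perp\|\}$, a convex cone, and put $\mathbf z=\mathbf v/n$. Define
$$f_0(\mathbf x)=\max\Big\{\|\mathbf x\|,\frac{1+\|\mathbf x\|}3\Big\},\qquad U(\mathbf x)=\frac{\nu(\mathbf x-\mathbf z)-2/n}{1+1/n},$$
$$f(\mathbf x)=\min\big\{f_0(\mathbf x),\ U(\mathbf x)+4n\,\mathrm{dist}(\mathbf x,\mathbf z+\mathscr H)\big\}.$$
Both functions in the minimum are convex with unique minimizers, so Assumption A(i) holds. Also $U(\mathbf x)\le\|\mathbf x\|$, and hence $U\le f\le1$ on $\mathscr B$.

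It suffices to check Assumption A(ii) for $t\le1$. Take
$$\mathscr K_t=\{U\le t\}=\mathbf z+u\mathscr Q,\qquad u=(1+1/n)t+2/n.$$
If $t\ge1/2$, then $\mathscr F_t\supseteq t\mathscr B$ and $u\le(1+5/n)t$. Thus $|\mathscr K_t|\le e^5r|\mathscr F_t|\le e^\ell|\mathscr F_t|$.

If $t<1/2$ and $u>0$, then $\mathbf z+u\mathscr Q_0$ lies in $\mathbf z+\mathscr H$. It also lies in $\mathscr B$, since points of $\mathscr Q_0$ have norm at most $\sqrt2$. It is therefore contained in $\mathscr F_t$, and (7) gives the required bound.

The same inclusion gives $|\mathscr F_{1/4}|\ge4^{-n}e^{-n/2}|\mathscr B|/20>8^{-n}|\mathscr B|$. Every $\epsilon$-solution therefore has energy at most $1/4$, which is below $\min f_0=1/3$.

The ball of radius $1/(2n)$ about $\mathbf z$ lies in $\mathscr H$. So any point outside $\mathscr H$ is at distance at least $1/(2n)$ from $\mathbf z+\mathscr H$, and $f=f_0$ on $\mathscr B\setminus\mathscr H$.

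Finally, choose $\mathbf v$ uniformly at random. The standard bound on spherical caps [24] gives, for any fixed $\mathbf x\ne\mathbf 0$,
$$\mathbf P[\mathbf x\in\mathscr H]\le\exp\Big(-\frac{n\theta^2}{2(1+\theta^2)}\Big)\le e^{-2n\theta^2/5}.$$
At the origin $f=f_0$ for every $\mathbf v$.

Run an algorithm with $M$ evaluations on $f_0$, and count its output as one more query. Unless one of these queries has $f\ne f_0$, the run on $f$ is identical and fails. The success probability averaged over $\mathbf v$ is therefore at most $(M+1)e^{-2n\theta^2/5}$. ■

*Proof of Theorem II.1:* Theorem VI.1 shows that (i) implies (ii). Conversely, suppose $D=o(\sqrt n)$. If $\ell\ge\frac14\log n$, then $\delta\le5D/\sqrt n$. Otherwise $\rho_*\le n^{1/4}$ and $\delta\le2n^{-1/4}\log n$. Hence $\delta\to0$, and Theorem V.4 gives (i). ■

### B. The cost below the threshold

For general funnels, a logarithmic entropy gap already forces a stretched exponential cost, even when the aspect ratio is bounded.

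**Theorem VI.2** *Let $\ell\ge2\log(2n)$, $\rho\ge4$ and $\epsilon\le1/8$, and let $\mathscr B=[-1,1]^n$. Any randomized algorithm that finds an $\epsilon$-solution of every general funnel with probability at least $1/2$ needs at least $\frac12\exp(c\min\{n,D\sqrt n\})-1$ evaluations.*

*Proof:* Put $r=\min\{\rho/4,\sqrt n\}$, and define $\kappa$ and $\theta$ from $r$ as before, with $q=1$. Then $n\theta\ge c\min\{n,D\sqrt n\}$. For $\mathbf v\in\{-1,1\}^n$ let
$$\mathscr Q=\mathrm{conv}(\mathscr B\cup\{\pm\mathbf v/\kappa\})=\bigcup_{|s|\le1/\kappa}\mathscr B_s,\qquad\mathscr B_s=s\mathbf v+(1-\kappa|s|)\mathscr B.$$

As $|s|$ grows, the $n$ leading facets of $\mathscr B_s$ advance at normal speed $1-\kappa$. They sweep out $\mathscr Q\setminus\mathscr B$ exactly once, up to a null set. Integration gives $|\mathscr Q|=|\mathscr B|/\kappa\le n|\mathscr B|$.

This also describes a uniform point of $\mathscr Q$. With probability $\kappa$ it is uniform in $\mathscr B$. Otherwise it equals $s\mathbf v+(1-\kappa|s|)\mathbf y$, where $s$ is symmetric, $\kappa|s|$ has density $n(1-y)^{n-1}$, and $\mathbf y$ is uniform on the corresponding leading facets of $\mathscr B$. By symmetry the covariance has $\mathbf v$ as an eigenvector and is scalar on $\mathbf v^\perp$. The transverse variance is $1/3+o(1)$, and the axial variance lies between $1/3-o(1)$ and $(\sqrt2\,r+0.6)^2$. The aspect ratio is thus at most $4r\le\rho$.

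Let $\mathscr H$ consist of the points $\mathbf x$ for which some $y\ge0$ has the following property: at least $\lfloor n\theta\rfloor$ coordinates satisfy $|x_j|>y$, and all such coordinates have sign $v_j$. This set is invariant under positive scaling.

At least half of $\mathscr B_\theta$ lies in $\mathscr H$. To see this, take $y=1-\kappa\theta-\theta$. On $\mathscr B_\theta$, the event $|x_j|>y$ forces the sign $v_j$ and has probability at least $\theta$, independently for each $j$. The number of such events has a median of at least $\lfloor n\theta\rfloor$.

Define $f_0$ as before, with the maximum norm in place of the Euclidean one. Let $U$ be the gauge of $\mathscr Q$, so that $U\le f_0$. Set $f=U$ on $\mathscr H$ and $f=f_0$ elsewhere. Assumption A(i) clearly holds, and we take $\mathscr K_t=t\mathscr Q$.

For $1/2\le t\le1$ we have $\mathscr F_t\supseteq t\mathscr B$, so the volume ratio is at most $n$. For $0<t<1/2$ we have $\mathscr F_t\supseteq t(\mathscr B_\theta\cap\mathscr H)$, so the ratio is at most
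$$2n(1-\kappa\theta)^{-n}\le2ne^{\ell/2}\le e^\ell.$$
Moreover, $|\mathscr F_{1/4}|\ge4^{-n}e^{-\sqrt n}|\mathscr B|/2>8^{-n}|\mathscr B|$. Every $\epsilon$-solution therefore lies in $\mathscr H$.

A fixed point can lie in $\mathscr H$ only if its $\lfloor n\theta\rfloor$ coordinates of largest absolute value have the signs of $\mathbf v$. For uniform $\mathbf v$ this has probability at most $2^{-\lfloor n\theta\rfloor}$. The argument concludes as in Theorem VI.1. ■

Under the hypotheses of both Theorems V.4 and VI.2, the logarithm of the optimal number of evaluations thus lies between $cn\delta$ and $Cn\delta^{2/3}\log^2n$. We have not determined the exact exponent of $\delta$.

## VII. Conclusions

We determined when an entropy gap and an aspect ratio guarantee that a funnel can be searched in subexponential time. The answer does not depend on the number of local minima or on the heights of the barriers between them.

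The shape of the underestimator matters a great deal. At bounded aspect ratio, a quadratic underestimator tolerates any gap $o(n)$, while a general convex one tolerates only $o(\sqrt n)$. Without a bound on the aspect ratio, both tolerate only about $\frac12\log n$.

These are asymptotic worst-case statements with non-explicit constants. They concern problems with many degrees of freedom, and they make no claim about practical running times in six-dimensional rigid docking. Estimating the entropy gap of actual force fields would show on which side of the threshold they lie.
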